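# FedSCI: Addressing Reactive Client Unavailability in Federated Learning at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) must train a model for all clients although only some of them report in each round. Convergence analyses usually treat availability as independent of the gradient noise. We study *reactive* clients, whose availability may depend on updates they have already sent, and show that they obey a different statistical law. Let $p_1\le\dots\le p_N$ be the participation frequencies and $m=\lfloor\sqrt N\rfloor$. For strongly convex losses and long runs, unavailability fixed in advance multiplies the optimal error by $\frac1N\sum_k 1/p_k$. We prove that reactive unavailability multiplies it by

$$\frac1N\Big(\sum_{k=1}^{m}\sqrt{\frac{1+\ln(m/k)}{p_k}}\Big)^2 .$$

Both factors are tight up to universal constants for every frequency profile, and both are capped by the average staleness. Thus only the $\sqrt N$ least available clients matter, and the best possible speedup can fall from $N$ to $\sqrt N$. The lower bound holds for every algorithm. It is attained by FedSCI, a server-side method based on *Symmetric Clipped Increments* that knows neither the frequencies nor the clients' rule.

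## 1 Introduction

In FL, $N$ clients minimize the average of their losses with the help of a server [1]. A main reason to collaborate is *linear speedup*: averaging over clients divides the noise variance by $N$.

Clients are often unavailable, and ignoring them biases the model toward the others. MIFA [2] therefore stores the latest update of each client. FedAR, proposed by Jiang et al. [3], also increases the weight of a stored update as it ages. For strongly convex losses, both papers state a leading error term of order $\sigma^2(1+\bar\tau)/(\mu KNT)$, where $\bar\tau$ is the average number of inactive rounds. These methods read an absent client's unusual update as evidence of unusual data. But the update may have been unusual by chance, and may itself have caused the absence. For example, a user may open an application less often after a few bad predictions.

This paper determines how accurately a server can represent its unavailable clients when it does not know why they are absent. Our contributions are as follows.

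- We find the minimax error under reactive unavailability, up to universal constants, for every frequency profile and every bound on the average staleness (Theorem 2). It can exceed the error under a fixed pattern by a factor of order $\sqrt N$, and by no more.
- We give one algorithm that attains all these rates simultaneously (Theorem 1). It needs no extra client computation or communication and no bound on data heterogeneity.
- We show that long absences are not needed for the separation. Even when no absence is longer than the lowest frequency requires, waiting for every client at every step can be optimal (Theorem 3).
- We show that FedAR and MIFA can fail to converge with reactive clients (Proposition 1). We also recover the optimal dependence on average staleness for non-convex losses (Theorem 4).

## 2 Related Work

MIFA [2], FedAR [3] and FedVARP [4] reuse stored updates. FedAU [5] and FedAWE [6] weight fresh updates using earlier gaps in participation; see also [7]. The simpler of our two estimators uses the gap weights of [6]. Malenia SGD [8] first averages within each client, which leads to the harmonic mean of the sample counts. Tyurin [9] proves its optimality under arbitrary computation dynamics, and covers random dynamics under an explicit independence assumption. Ringleader ASGD [10] uses the same averaging. We determine the cost of dropping that independence. Table 1 compares the approaches.

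| | MIFA, FedAR | Per-client averaging | FedSCI |
|---|---|---|---|
| Influence of an update is set by | the absence after it | the client's final count | the absence before it, or clipping |
| With reactive clients | error need not vanish | bias need not shrink with $N$ | minimax optimal |

*Table 1. Aggregation rules under reactive unavailability.*

Adaptive sampling is known to bias sample means [11, 12]. Dimension-dependent costs of adaptivity are known for regression with general adaptive covariates [13, 14], and Robins and Ritov [15] showed that ignorable missingness can be troublesome in high dimensions. Our clients control only when they report. The recent work [16] studies local stopping rules chosen by the designer, whereas our rules are unknown to the server. To our knowledge, none of these works gives the rate above.

Our proofs use several known ideas. The threshold $\sqrt N$ and the logarithmic factor are familiar from sparse detection and sparse functional estimation [17, 18], and we use the second-moment calculation from that area. Clipping a symmetric variable creates no bias, a fact also exploited in private estimation [19]. Our final step is a form of the classical one-step estimator [20, Sect. 5.7].

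## 3 Problem Setup

The server minimizes $f(w)=\frac1N\sum_{i=1}^N f_i(w)$ over $\mathbb R^d$ in $T$ rounds.

### 3.1 Basic Algorithm of FL

In round $t$, each client in the available set $\mathcal A(t)$ evaluates and delivers $K$ stochastic gradients. Client $i$ answers its $r$-th query $w$ with $G_i(w,\xi_{i,r})$, which has mean $\nabla f_i(w)$. The samples $\xi_{i,r}$ are independent, and identically distributed in $r$. An algorithm may choose every query, and its output $\hat w$, as any randomized function of what has been observed. This covers local SGD, control variates and stored updates.

**Definition 1.** Availability is *oblivious* if the sets $\mathcal A(t)$ are fixed in advance. It is *reactive* if $\mathcal A(t)$ is a randomized function of the available sets, queries and answers of rounds $1,\dots,t-1$.

Reactive clients are honest. They cannot alter a gradient or withhold it after seeing it.

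As in [3], let $\tau(i,t)=0$ if $t=0$ or $i\in\mathcal A(t)$, and let $\tau(i,t)=\tau(i,t-1)+1$ otherwise. Put $\bar\tau=\frac1{NT}\sum_{i,t}\tau(i,t)$. Let $\hat p_1\le\dots\le\hat p_N$ be the sorted fractions of rounds in which the clients are available.

Set $m=\lfloor\sqrt N\rfloor$ and $\ell_k=\sqrt{1+\ln(m/k)}$ for $k\le m$. For a positive nondecreasing vector $p$, define

$$H(p)=\frac1N\sum_{k=1}^N\frac1{p_k},\qquad \Psi(p)=\sum_{k=1}^m\frac{\ell_k}{\sqrt{p_k}},\qquad \Gamma(p)=\frac{\Psi(p)^2}{N}.$$

We have $\Psi^2\ge\sum_{k\le m}1/p_k$ and $\Psi^2\ge m^2/p_m\ge N/(4p_m)$. Also $\sum_k\ell_k^2\le2m$. These facts and the Cauchy–Schwarz inequality give

$$H(p)/5\le\Gamma(p)\le2\sqrt N\,H(p).\tag{1}$$

### 3.2 Motivation

Let $K=1$ and $f_i(w)=w^2/2$ for all $i$, with gradient noise $\pm1$ equally likely. Every client starts in round 1 and skips exactly one round after each report with noise $+1$. Provided its cutoff exceeds one round, FedAR performs

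$$w_{t+1}=w_t-\frac{\eta_t}N\sum_i\psi_{\tau(i,t)}G_i[t].$$

Here $G_i[t]$ is the latest report of client $i$, $\psi_0=1$ and $\psi_1\in[1,2]$. MIFA is the case $\psi_1=1$.

**Proposition 1.** *For every $N$ and all deterministic positive learning rates with $\sum_t\eta_t=\infty$, we have $\limsup_t\mathbb E|w_t|\ge1/9$.*

*Proof.* The probability $a_t$ that a client is absent satisfies $a_{t+1}=(1-a_t)/2$, so $a_t\to1/3$. Fresh noise has mean zero, while the stored noise of an absent client is $+1$. Hence

$$\mathbb E[\psi_{\tau(i,t)}G_i[t]]\ge a_t-\mathbb E|w_t|-2\,\mathbb E|w_{t-1}|.$$

If the claim failed, this would eventually exceed a positive constant. Then $\mathbb Ew_t\to-\infty$, a contradiction. ∎

Averaging all reports of each client does not restore the speedup. Suppose the noise is Gaussian, and a client halves its rate after round $T/2$ if its noise sum $S$ so far is positive. Its sample mean then has bias $\mathbb E[S_+]/(3T)$, which is of order $T^{-1/2}$. All clients share this bias, so averaging over them does not reduce it.

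These examples suggest two remedies:

- Fix the weight of an update before its noise is drawn.
- Limit, with certainty, how much an estimate can change when later updates fail to arrive.

## 4 FedSCI Algorithm

The main task is to estimate $g=\nabla f(u)$ while the server holds its model at $u$ for a window of $W$ rounds. A *report* is the average of a client's $K$ gradients at the broadcast model. Client $i$ sends reports $Y_{i,1},\dots,Y_{i,n(i)}$ in rounds $t_{i,1}<\dots<t_{i,n(i)}$ of the window, where $n(i)\ge1$. Put $t_{i,0}=0$, and let $n=(n_1,\dots,n_N)$ list the counts in nondecreasing order.

**Local Update Approximation.** The first estimator lets each report stand in for the absence that preceded it:

$$\hat g^{\rm gap}=\frac1{NW}\sum_i\Big[\sum_{r\le n(i)}(t_{i,r}-t_{i,r-1})Y_{i,r}+(W-t_{i,n(i)})Y_{i,1}\Big].$$

Its accuracy is governed by $V=\sum_{i,r}(t_{i,r}-t_{i,r-1})^2$.

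**Local Update Rectification.** Let $M_{i,j}$ be the mean of the first $2^j$ reports of client $i$, and let $D_{i,j}=M_{i,j+1}-M_{i,j}$. This increment is half the difference of two independent, identically distributed block means. It is therefore symmetric about zero, even if the noise is skewed.

Put $J=\lfloor\log_2n_m\rfloor$. For $0\le j<J$, let $k_j<m$ be the number of clients with fewer than $2^{j+1}$ reports. Set

$$r_j=\lceil\ln(m/k_j)\rceil,\qquad\rho_j=\frac{\sigma(1+4\sqrt{r_j})}{\sqrt{K2^j}},$$

with $\rho_j=\infty$ when $k_j=0$. Here $\sigma$ is the noise level of Assumption 4 below. Let $\mathrm{clip}(x,\rho)$ be the projection of $x$ onto the centered ball of radius $\rho$. The second estimator is

$$\hat g^{\rm clip}=\frac1N\sum_i\Big[Y_{i,1}+\sum_{j<J:\ 2^{j+1}\le n(i)}\mathrm{clip}(D_{i,j},\rho_j)\Big].$$

**Global Model Update.** Algorithm 1 finds a rough solution, estimates the gradient there, and takes an approximate Newton step. It obtains the Newton direction by solving a tilted problem, so no Hessian is needed. The parameter $P$ bounds the length of absences.

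> **Algorithm 1: FedSCI**
>
> **Input:** $T,P,L,\mu,\sigma$. Put $n_0=\lceil T^{5/6}\rceil$ and $S=\lceil(L/\mu)\ln T\rceil$.
>
> **Server executes:**
> 1. Set $u\leftarrow\mathrm{Solve}(0)$.
> 2. Hold $u$ for $W=T-2SPn_0$ rounds. Take $\hat g=\hat g^{\rm gap}$ if $V\le W^2\Psi(n)^2$, and $\hat g=\hat g^{\rm clip}$ otherwise.
> 3. Set $\tilde g\leftarrow\mathrm{clip}(\hat g,T^{-2/5})$ and $u'\leftarrow\mathrm{Solve}(T^{1/5}\tilde g)$.
> 4. Output $\hat w=u+T^{-1/5}(u'-u)$.
>
> **Solve$(z)$:** Start from $w=0$ and repeat the following $S$ times. Hold $w$ for $Pn_0$ rounds, let $\bar Y$ be the average of the first $n_0$ reports of all clients, and set $w\leftarrow w-(\bar Y+z)/L$. Return the final $w$.

## 5 Theoretical Analysis of FedSCI

We treat strongly convex losses first and non-convex losses second. The proofs are in the Appendix.

### 5.1 Convex Loss Function

**Assumption 1: Smoothness.** Each $\nabla f_i$ is $L$-Lipschitz.

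**Assumption 2: Strong convexity.** Each $f_i$ is $\mu$-strongly convex, and the minimizer of $f$ satisfies $\|w_*\|\le R$, where $R>0$.

**Assumption 3: Hessian continuity.** Each $\nabla^2f_i$ is $\lambda$-Lipschitz.

**Assumption 4: Light-tailed noise.** $\mathbb E\exp(\|G_i(w,\xi)-\nabla f_i(w)\|^2/\sigma^2)\le e$ for all $i$ and $w$.

**Assumption 5: Bounded absence.** Each client is available at least once in any $P$ consecutive rounds.

Write $\varepsilon_T=\sigma^2/(\mu KNT)$ for the error scale under full participation. The symbols $\lesssim$ and $\asymp$ hide only universal constants. The notation $O(\cdot)$ and the phrase "large $T$" allow dependence on the stated parameters, but not on $d$ or on the heterogeneity of the losses.

**Theorem 1.** *Suppose Assumptions 1–5 hold, availability is reactive, and $\min\{1+\bar\tau,\Gamma(\hat p)\}\le\gamma$ almost surely. For large $T$, FedSCI satisfies*

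$$\mathbb Ef(\hat w)-f(w_*)\lesssim\gamma\,\varepsilon_T+O(T^{-6/5}).$$

Now fix $0<p_1\le\dots\le p_N\le1$ and $s\ge1$. Consider availability processes that, on every history, satisfy Assumption 5 and

$$\hat p_k\ge p_k\ \text{ for all }k,\qquad 1+\bar\tau\le s.$$

Let $\mathcal R^{\rm re}_T(p,s)$ be the minimax value of $\mathbb Ef(\hat w)-f(w_*)$. The infimum is over all algorithms. The supremum is over all such reactive processes and all problems satisfying Assumptions 1–4. Define $\mathcal R_T^{\rm obl}(p,s)$ in the same way for oblivious processes.

**Theorem 2 (Square-root law).** *For all $N$, $K$, $p$, $s$ and $P\ge Ns$, and all large $T$,*

$$\mathcal R_T^{\rm obl}(p,s)\asymp\varepsilon_T\min\{s,H(p)\},\qquad \mathcal R_T^{\rm re}(p,s)\asymp\varepsilon_T\min\{s,\Gamma(p)\}.$$

*The upper bounds hold for every $P$.*

**Remark 1.** The oblivious rate is the familiar harmonic-mean benchmark. The reactive rate does not depend on $p_{m+1},\dots,p_N$, so guaranteeing more participation from those clients cannot improve it. The hard losses are one-dimensional quadratics whose gradients differ by $O(T^{-1/2})$. Hence no fixed positive bound on heterogeneity removes the lower bound.

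The statistical core of the theorem is non-asymptotic and allows clients to leave forever.

**Corollary 1.** *Fix integers $1\le n_1\le\dots\le n_N$. Suppose $N$ independent sources produce i.i.d. vectors with noise as in Assumption 4. Each is read up to a data-dependent length, and the sorted lengths dominate $n$. The minimax mean squared error for the average of the $N$ means is $\asymp\sigma^2\Psi(n)^2/N^2$.*

Theorem 2 permits a few long absences. In the next result $P=1/p_1$, so absences are as short as the lowest frequency allows.

**Theorem 3 (Short absences).** *Let $c$ be a power of two that divides $N$, with $2\le c\le\min\{P,\sqrt N\}$. Let $p$ contain each of $1/P,2/P,\dots,c/P$ exactly $N/c$ times. For large multiples $T$ of $P^2$,*

$$\mathcal R_T^{\rm obl}(p,P)\lesssim\varepsilon_T\frac{P\ln c}{c},\qquad\frac{\varepsilon_TP}{1+(c\ln c)/P}\lesssim\mathcal R_T^{\rm re}(p,P)\lesssim\varepsilon_TP.$$

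**Remark 2.** If $c\ln c\le P$, the reactive rate is $\varepsilon_TP$. This is the rate of a server that uses one report per client in every $P$ rounds. In the construction, clients only ever increase their participation.

**Remark 3.** The loss comes from reaction to the gradients. If availability depends only on broadcast models and past availability, the oblivious upper bound still holds. The reason is that the model held in Line 2 reveals nothing about the noise in that window.

### 5.2 Non-Convex Loss Function

**Assumption 6: Initial gap and variance.** $f(0)-\inf f\le\Delta$, and $\mathbb E\|G_i(w,\xi)-\nabla f_i(w)\|^2\le\sigma^2$ for all $i$ and $w$.

Here the server starts at $0$ and updates $w\leftarrow w-\hat g^{\rm gap}/L$ after each window of $W$ rounds. It outputs one of the held models, chosen uniformly at random.

**Theorem 4.** *Suppose Assumptions 1, 5 and 6 hold, availability is reactive, and $1+\bar\tau\le s$. Let $W_0=\sqrt{\sigma^2sT/(KNL\Delta)}$ and $W=\lceil W_0\rceil$. If $P\le W_0\le T$, then*

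$$\mathbb E\|\nabla f(\hat w)\|^2\le16\sqrt{\frac{L\Delta\sigma^2s}{KNT}}+\frac{2L\Delta NP^2}{sT}.$$

**Remark 4.** For $s\le P$, the leading term is optimal. Identical clients that appear in every $\lfloor s\rfloor$-th round supply at most $2KNT/s$ gradients. By [21], for small $\epsilon$ and large dimension, every randomized algorithm needs $\Omega(L\Delta\sigma^2\epsilon^{-4})$ gradients to reach $\mathbb E\|\nabla f\|\le\epsilon$. Unlike Theorem 2 of [3], the result needs no Hessian, bounded-noise or dissimilarity assumption.

## 6 Evaluations

We report no experiments. Instead, Table 2 evaluates the two factors of Theorem 2 when the staleness bound is not binding.

| Frequency profile | Oblivious, $H$ | Reactive, $\Gamma$ |
|---|---|---|
| All equal to $q$ | $1/q$ | $1/q$ |
| One client at $q$, the rest at $1$ | $1+\frac1{Nq}$ | $1+\frac{\ln(eN)}{Nq}$ |
| $m$ clients at $N^{-1/2}$, the rest at $1$ | $1$ | $\sqrt N$ |
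| $p_k=\max\{p_{\min},k/N\}$, with $p_{\min}\ge1/N$ | $\ln(e/p_{\min})$ | $\min\{1/p_{\min},\sqrt N\}$ |

*Table 2. Minimax error in units of $\varepsilon_T$, up to universal constants.*

In the third row, a vanishing fraction of reactive clients destroys linear speedup. The last row is modeled on the experiments of [3], where availability ranges from $p_{\min}$ to $1$. In a large population, reactivity raises the cost of this profile from logarithmic to linear in $1/p_{\min}$.

## 7 Conclusion

A server cannot always tell whether an absent client was different or merely unlucky. We have determined the resulting minimax error and given an algorithm that attains it without knowing the participation frequencies. The optimization results concern the leading term in $T$, and the sharp convex upper bound uses light tails. The exact rate for arbitrary profiles when $P<Ns$, and its analogue under bounded variance alone, remain open.

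## Appendix

### A. The Two Estimators

Condition on the history before the window. The unused samples are still independent with their original laws. We may therefore extend the reports of client $i$ to an infinite i.i.d. sequence with mean $g_i=\nabla f_i(u)$, independently across clients. This defines $M_{i,j}$ and $D_{i,j}$ for all $j$. Under Assumption 4 or 6, each report has variance at most $\sigma^2/K$.

We use the following inequality [22, Theorem 2.1]. If $\zeta_1,\dots,\zeta_n$ are independent centered Euclidean vectors with $\mathbb E\exp(\|\zeta_r\|^2/\sigma^2)\le e$, then

$$\mathbb P\Big(\Big\|\sum_r\zeta_r\Big\|\ge(1+x)\sigma\sqrt{2n}\Big)\le e^{-x^2/3}\qquad(x\ge0).\tag{2}$$

**Lemma 1.** *Suppose Assumption 5 holds, the noise variance is at most $\sigma^2$, and $W\ge P$. For every constant $V_0\ge0$,*

$$\mathbb E\big[\|\hat g^{\rm gap}-g\|^2\,\mathbf 1\{V\le V_0\}\big]\le\frac{2\sigma^2}{KW^2}\Big(\frac{V_0}{N^2}+P^2\Big).$$

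*The same bound holds without the indicator if $V_0$ is replaced by $\mathbb EV$. Moreover, $V\le2\sum_{i,t}(1+\tau(i,t))$, where $t$ ranges over the window.*

*Proof.* Each client's weights sum to $W$, so

$$NW(\hat g^{\rm gap}-g)=\sum_{i,r}(t_{i,r}-t_{i,r-1})(Y_{i,r}-g_i)+\sum_i(W-t_{i,n(i)})(Y_{i,1}-g_i).$$

The second sum has norm at most $P\sum_i\|Y_{i,1}-g_i\|$. Its second moment is thus at most $P^2N^2\sigma^2/K$.

Order the terms of the first sum by round and then by client. Each weight is determined before its report is drawn. The sum is therefore a martingale with second moment at most $\sigma^2\mathbb EV/K$. To include the indicator, stop just before the running sum of squared weights would exceed $V_0$. The stopped martingale has second moment at most $\sigma^2V_0/K$, and it equals the original on $\{V\le V_0\}$.

Finally, the rounds of a gap of length $a$ contribute at least $1+2+\dots+a\ge a^2/2$ to $\sum_t(1+\tau(i,t))$. ∎

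**Lemma 2.** *Under Assumption 4, let the counts $n(i)\ge1$ depend on the reports in any way. For every constant $B>0$,*

$$\mathbb E\big[\|\hat g^{\rm clip}-g\|^2\,\mathbf 1\{\Psi(n)\le B\}\big]\le73^2\frac{\sigma^2B^2}{KN^2}.$$

*Proof.* Rescale so that $\sigma^2/K=1$. Put $y_j=m2^{-j/2}$, so that $N2^{-j}\le4y_j^2$. For integers $r\ge0$, define

$$Z_j(r)=\sum_{i=1}^N\Big[D_{i,j}-\mathrm{clip}\big(D_{i,j},\,2^{-j/2}(1+4\sqrt r)\big)\Big].$$

This sum includes increments that were never observed. Since $M_{i,J}=Y_{i,1}+\sum_{j<J}D_{i,j}$,

$$N(\hat g^{\rm clip}-g)=\underbrace{\sum_i(M_{i,J}-g_i)}_{E_1}-\underbrace{\sum_{j<J:\ k_j\ge1}Z_j(r_j)}_{E_2}-\underbrace{\sum_{j<J}\ \sum_{i:\ n(i)<2^{j+1}}\mathrm{clip}(D_{i,j},\rho_j)}_{E_3}.$$

We bound the three terms on the event $\Omega=\{\Psi(n)\le B\}$.

*First term.* On $\Omega$ we have $B\ge m/\sqrt{n_m}\ge y_J/\sqrt2$. Summing over the possible values of $J$ gives

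$$\mathbb E[\|E_1\|^2\mathbf 1_\Omega]\le\sum_{j:\ y_j\le\sqrt2B}N2^{-j}\le16B^2.$$

*Second term.* The increment $D_{i,j}$ is a signed average of $K2^{j+1}$ noise vectors. By (2), $\mathbb P(\|D_{i,j}\|\ge(1+x)2^{-j/2})\le e^{-x^2/3}$. The summands of $Z_j(r)$ are independent and symmetric, hence centered. Therefore

$$\mathbb E\|Z_j(r)\|^2\le N2^{-j}\int_0^\infty2x\,e^{-(4\sqrt r+x)^2/3}\,dx\le12y_j^2e^{-5r}.$$

Define $U_j\ge0$ by $U_j^2=y_j^{-2}\sum_{r\ge0}e^{4r}\|Z_j(r)\|^2$. Then $\mathbb EU_j^2\le19$. Whatever value $r_j$ takes,

$$\|Z_j(r_j)\|\le U_jy_je^{-2r_j}\le U_jy_j(k_j/m)^2.$$

On $\Omega$ we have $k_j2^{-(j+1)/2}\le B$, so $k_j/m\le\min\{1,\sqrt2B/y_j\}$. It follows that

$$\|E_2\|\mathbf 1_\Omega\le\sum_{j\ge0}U_j\min\{y_j,\,2B^2/y_j\}.$$

The coefficients are deterministic and form two geometric series with total at most $10B$. By Minkowski's inequality, the $L^2$ norm is at most $10\sqrt{19}\,B\le44B$.

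*Third term.* If $k_j\ge1$, then $\rho_j\le5\ell_{k_j}2^{-j/2}$. The sequence $\ell_k$ decreases, and $k\le k_j$ exactly when $n_k<2^{j+1}$. Hence

$$\|E_3\|\le5\sum_{j<J}2^{-j/2}\sum_{k\le k_j}\ell_k\le5\sum_{k\le m}\ell_k\sum_{j:\ 2^{j+1}>n_k}2^{-j/2}\le25\,\Psi(n).$$

The three $L^2$ bounds add up to $(4+44+25)B=73B$. ∎

### B. Proof of Theorem 1 and the Upper Bounds

**Lemma 3.** *Under Assumptions 1–5, for any estimate $\hat g$ used in Line 2 of Algorithm 1,*

$$\mathbb Ef(\hat w)-f(w_*)\le\frac2\mu\,\mathbb E\|\hat g-\nabla f(u)\|^2+O(T^{-6/5}).$$

*Proof.* Write $O_*(x)$ for a random vector whose $L^q$ norm is $O(x)$ for every fixed $q$.

Let $w(z)$ minimize $f+\langle z,\cdot\rangle$, where $\|z\|\le1$. By Assumption 5, each step of Solve$(z)$ averages exactly the next $Kn_0$ samples of every client. By (2), its gradient error is $O_*(n_0^{-1/2})$, conditionally on the past. The exact step contracts the distance to $w(z)$ by the factor $1-\mu/L$, and $\|w(z)\|\le R+1/\mu$. Minkowski's inequality gives

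$$\mathrm{Solve}(z)=w(z)+O_*(T^{-5/12}).$$

In particular, $u-w_*$ and $g=\nabla f(u)$ are $O_*(T^{-5/12})$.

Let $A=\nabla^2f(w_*)$. Assumption 3 gives $\|\nabla f(w)-A(w-w_*)\|\le\frac\lambda2\|w-w_*\|^2$. We apply this at $u$ and at $w'=w(T^{1/5}\tilde g)$. The latter point satisfies $\nabla f(w')=-T^{1/5}\tilde g$ and $\|w'-w_*\|\le T^{-1/5}/\mu$. We obtain

$$u-w_*=A^{-1}g+O_*(T^{-5/6}),\qquad u'-u=-T^{1/5}A^{-1}\tilde g+O_*(T^{-2/5}).$$

Consequently,

$$\hat w-w_*=A^{-1}(g-\tilde g)+O_*(T^{-3/5}),$$

and this vector is $O_*(T^{-2/5})$. Taylor's formula with cubic remainder now yields

$$\mathbb Ef(\hat w)-f(w_*)\le\mu^{-1}\mathbb E\|g-\tilde g\|^2+O(T^{-6/5}).$$

Projection is nonexpansive, so $\|g-\tilde g\|\le\|g-\hat g\|+\|g\|\mathbf 1\{\|g\|>T^{-2/5}\}$. The last term has second moment at most $T^{44/5}\mathbb E\|g\|^{24}=O(T^{-6/5})$. ∎

*Proof of Theorem 1.* The two calls to Solve take $o(T)$ rounds, and every client appears at least $\lfloor T/P\rfloor$ times. For large $T$, we thus have $W\ge T/2$, and at least half of each client's appearances fall in Line 2. With the last claim of Lemma 1, this gives

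$$\Psi(n)^2\le2N\Gamma(\hat p)/T,\qquad V/W^2\le8N(1+\bar\tau)/T.$$

The smaller of the two left sides is at most $B^2:=8N\gamma/T$. So $V\le W^2B^2$ whenever the gap estimator is selected, and $\Psi(n)\le B$ whenever the clipped estimator is selected. Lemmas 1 and 2 give

$$\mathbb E\|\hat g-g\|^2\lesssim\frac{\sigma^2\gamma}{KNT}+\frac{\sigma^2P^2}{KT^2}.$$

Lemma 3 completes the proof. ∎

*Upper bounds in Theorems 2 and 3.* The function $\Gamma$ is nonincreasing in each coordinate, so the reactive bounds follow from Theorem 1.

For oblivious availability, let $\hat g$ be the average of the clients' sample means. Given the history before Line 2, the counts in that window are independent of its noise. This also holds in the setting of Remark 3. Hence

$$\mathbb E\|\hat g-g\|^2\le\frac{\sigma^2}{KN^2}\,\mathbb E\sum_i\frac1{n(i)}\le\frac{2\sigma^2\,\mathbb EH(\hat p)}{KNT}.$$

A client with $a\ge1$ appearances splits the $T$ rounds into at most $a+1$ stretches. As in Lemma 1, it follows that $\sum_t(1+\tau(i,t))\ge T^2/(2a+2)\ge T^2/(4a)$. Thus $H(\hat p)\le\min\{H(p),4s\}$, and Lemma 3 applies. For the profile of Theorem 3, $H(p)\asymp(P\ln c)/c$. ∎

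### C. Proofs of the Lower Bounds

Take $f_i(w)=\frac\mu2w^2+b_iw$ with additive $N(0,\sigma^2/4)$ noise. If $d>1$, use $\frac\mu2\|w\|^2$ and place the linear term and the noise in the first coordinate. Assumptions 1–4 hold for large $T$, since all $b_i$ below are $O(T^{-1/2})$.

Subtracting $\mu w$ from an answer leaves a sample from $N(b_i,\sigma^2/4)$. The output of any algorithm is therefore a randomized function of these samples and the availability pattern. Put $v^2=\sigma^2/(4K)$.

We compare two laws for the samples and the pattern. Under $Q_0$, all $b_i$ are zero. Under $Q_1$, the vector $b$ may be random, but its average $\bar b$ is fixed. The minimizers are $0$ and $-\bar b/\mu$, so the two excess losses of any output sum to at least $\bar b^2/(8\mu)$. By Pinsker's inequality,

$$\mathrm{KL}(Q_1\|Q_0)\le\tfrac12\quad\Longrightarrow\quad\text{every algorithm has worst-case error at least }\frac{\bar b^2}{32\mu}.\tag{3}$$

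**Hiding a client in a pool.** Divide the rounds into consecutive stages $j=1,2,\dots$. In stage $j$, a pool of clients has a set $C_j$ of $c_j$ *candidates*. The set $C_1$ is the whole pool, and $C_1\supseteq C_2\supseteq\cdots$. All candidates are available in the same prescribed $h_j$ rounds of the stage. The other members are always available.

Fix a shift $\beta$, and put $\theta_j^2=h_j\beta^2/v^2$ and $\Theta_j=\sum_{l<j}\theta_l^2$. The two laws are as follows.

- Under $Q_1$, the nested sets are drawn uniformly in advance. A uniform member $I$ of the last set has $b_I=\beta$, and all other members have $b_i=0$. This is a mixture of oblivious instances.
- Under $Q_0$, all $b_i$ are zero. After each stage, the next candidate set is drawn from its $Q_1$-conditional law given the earlier sets and samples. This is a reactive process, and it produces only patterns that are possible under $Q_1$.

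We include the candidate sets in the observations, which can only help the algorithm.

**Lemma 4.** *The divergence $\mathrm{KL}(Q_1\|Q_0)$ is a sum of one term per stage. The term of stage $j$ is at most $e^{2\Theta_j}(e^{\theta_j^2}-1)/c_j$. If $c_j=1$, it equals $\theta_j^2/2$.*

*Proof.* Apply the chain rule. The draws of candidate sets contribute nothing, because their conditional laws agree.

For $i\in C_j$, let $\Lambda_i$ be the likelihood ratio of mean $\beta$ against mean $0$ for the samples of client $i$ before stage $j$. Let $\Lambda_i'$ be the same ratio for its samples in stage $j$. At the start of the stage, the $Q_1$-posterior of $I$ is $\pi_i=\Lambda_i/\sum_{l\in C_j}\Lambda_l$. The samples of the stage therefore have conditional likelihood ratio $\sum_i\pi_i\Lambda_i'$.

Under $Q_0$, the $\Lambda_i'$ are conditionally independent, with mean $1$ and variance $e^{\theta_j^2}-1$. Since $\mathrm{KL}\le\chi^2$, the stage contributes at most

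$$(e^{\theta_j^2}-1)\,\mathbb E_1\sum_i\pi_i^2=(e^{\theta_j^2}-1)\,\mathbb E_1\pi_I.$$

The inequality between arithmetic and harmonic means gives $\pi_I\le c_j^{-2}\sum_{i\in C_j}\Lambda_I/\Lambda_i$. Under $Q_1$, condition on $I$ and the sets. For $i\ne I$, the variables $\Lambda_I$ and $1/\Lambda_i$ are then independent, and each has mean $e^{\Theta_j}$. Hence $\mathbb E_1\pi_I\le e^{2\Theta_j}/c_j$.

If $c_j=1$, the stage is a known Gaussian shift, whose divergence is $\theta_j^2/2$. ∎

We run this construction independently on disjoint pools, so the divergences add. Clients outside the pools have $b_i=0$ and are always available.

*Oblivious lower bound in Theorem 2.* Let client $i$ appear in rounds $1,1+P_i,1+2P_i,\dots$. Its count $a_i$ lies in $[T/P_i,\,2T/P_i]$ when $T\ge P_i$. Put $\Sigma=\sum_i1/a_i$, and let $Q_1$ have $b_i=v/(a_i\sqrt\Sigma)$. Using this pattern under both laws gives divergence $1/2$, and

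$$\bar b^2=\frac{v^2\Sigma}{N^2}\ge\frac{v^2}{2N^2T}\sum_iP_i.$$

If $s<2$, take all $P_i=1$. Then (3) proves both lower bounds of the theorem.

If $s\ge2$, take $P_i=\max\{1,\lfloor\kappa/p_i\rfloor\}$ with $\kappa=\min\{1,s/H(p)\}$. Then $P_i\le\min\{1/p_i,Ns\}$ and $\bar\tau\le\frac1{2N}\sum_i(P_i-1)\le s/2$, so the pattern is admissible. Also $\frac1N\sum_iP_i\ge\frac12\min\{s,H(p)\}$, and (3) applies. ∎

*Reactive lower bound in Theorem 2.* We may assume $s\ge2$ and $T\ge1/p_1$. Put

$$\gamma=\min\{s,\Gamma(p)\},\qquad\alpha=\frac17\sqrt{\frac{\gamma}{\Gamma(p)}},\qquad x_k=\frac{\alpha\ell_k}{\sqrt{p_k}},\qquad X=\sum_{k\le m}x_k=\frac{\sqrt{N\gamma}}7.$$

Form $m$ pools of sizes $N_k=\lceil m^{3/2}/(4\sqrt k)\rceil$. They fit among the $N$ clients: their total size is $1$ if $m=1$, and at most $m+m^2/2\le N$ otherwise.

Pool $k$ has shift $\beta_k=vx_k/\sqrt{2T}$ and two stages. The first lasts $\lceil p_kT\rceil\le2p_kT$ rounds, during which the whole pool is always available. In the second, a single candidate remains. It appears in every $P_k$-th round of that stage, where $P_k=\lceil N\gamma x_k/X\rceil$.

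Every resulting pattern is admissible. First, $P_k\le\lceil Ns\rceil\le P$. Second, only the final candidates of pools with index below $k$ can have frequency below $p_k$, so $\hat p_k\ge p_k$. Third,

$$1+\bar\tau\le1+\frac1{2N}\sum_k(P_k-1)\le1+\frac\gamma2\le s.$$

In the first stage of pool $k$, we have $\theta^2\le\alpha^2\ell_k^2$. By convexity, $e^{\theta^2}-1\le\alpha^2(e^{\ell_k^2}-1)\le\alpha^2em/k$. By Lemma 4, the first stages contribute at most

$$\sum_{k\le m}\frac{\alpha^2em}{kN_k}\le\frac{4e\alpha^2}{\sqrt m}\sum_{k\le m}\frac1{\sqrt k}\le8e\alpha^2\le\frac{22}{49}.$$

The second stages contribute at most

$$\sum_{k\le m}\frac T{P_k}\cdot\frac{\beta_k^2}{2v^2}=\sum_{k\le m}\frac{x_k^2}{4P_k}\le\frac{X^2}{4N\gamma}=\frac1{196}.$$

The total is below $1/2$. Finally,

$$\bar b^2=\frac{v^2X^2}{2N^2T}=\frac{v^2\gamma}{98NT},$$

so (3) gives $\mathcal R_T^{\rm re}(p,s)\gtrsim\gamma\varepsilon_T$. ∎

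*Proof of Corollary 1.* Lemma 2 with $K=1$ gives the upper bound. For the lower bound, use the preceding pools with $T=n_N$, $p_k=n_k/T$ and $\gamma=\Gamma(p)$, and let the final candidates never return. The divergence is still below $1/2$. The two averages differ by $\bar b=v\Psi(n)/(7\sqrt2N)$, and the argument for (3) applies to squared error. ∎

*Lower bound in Theorem 3.* Write $c=2^a$ and form $N/c$ pools of size $c$. Candidates appear exactly in the rounds divisible by $P$. For $j=a,a-1,\dots,1$, reduce the number of candidates from $2^j$ to $2^{j-1}$ when $2^jT/P$ rounds remain.

The clients released at that moment have frequency at least $2^j/P$, and the last candidate has frequency $1/P$. The sorted frequencies in each pool thus dominate $(1/P,\dots,c/P)$. Assumption 5 holds, and it implies $1+\bar\tau\le P$.

Put $\omega=1+c(a+1)/P$ and $\Theta=c^2/(30N\omega)\le1$. Choose $\beta^2=\Theta Pv^2/T$. A stage that occupies a fraction $\phi$ of the rounds then has $\theta^2=\Theta\phi$. The fractions are:

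- at most $1$ for the stage with $c$ candidates;
- $2^j/P$ for the stage with $2^j$ candidates, where $1\le j<a$;
- $2/P$ for the last stage.

Lemma 4 and the bound $e^x-1\le2x$ on $[0,1]$ give

$$\mathrm{KL}(Q_1\|Q_0)\le\frac Nc\cdot2e^2\Theta\Big(\frac1c+\frac{a+1}P\Big)\le\frac{15N\Theta\omega}{c^2}=\frac12.$$

Since $\bar b^2=\beta^2/c^2=Pv^2/(30NT\omega)$, the claim follows from (3). ∎

**Remark 5.** Pools serve to meet the frequency constraints exactly; the confusion itself needs no coordination. Suppose each client is special independently with probability $q=1/(2\sqrt N)$, and special clients have shift $v/\sqrt h$ and leave after $h$ rounds. Under the imitating law $Q_0$, client $i$ leaves with probability $q\Lambda_i/(1-q+q\Lambda_i)$. This is a logistic function of its own average sample. The divergence is at most $Nq^2(e-1)<1/2$.

### D. Proof of Theorem 4

There are $Q=\lfloor T/W\rfloor\ge T/(2W)$ windows. Let $w_q$ be the model held in window $q$, and let $e_q=\hat g^{\rm gap}-\nabla f(w_q)$ be the error in that window. Smoothness gives

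$$f(w_{q+1})\le f(w_q)-\frac1{2L}\|\nabla f(w_q)\|^2+\frac1{2L}\|e_q\|^2.$$

By Lemma 1, the values of $V$ over all windows sum to at most $2NTs$. Summing the descent inequality and applying the same lemma yields

$$\mathbb E\|\nabla f(\hat w)\|^2\le\frac{4L\Delta W}T+\frac{8\sigma^2s}{KNW}+\frac{2\sigma^2P^2}{KW^2}.$$

The theorem follows from $W_0\le W\le2W_0$. ∎

## References

1. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
2. X. Gu, K. Huang, J. Zhang, L. Huang. Fast federated learning in the presence of arbitrary device unavailability. NeurIPS, 2021.
3. C. Jiang, H. Zhou, X. Zhang, S. Chakraborty. FedAR: Addressing client unavailability in federated learning with local update approximation and rectification. arXiv:2407.19103.
4. D. Jhunjhunwala, P. Sharma, A. Nagarkatti, G. Joshi. FedVARP: Tackling the variance due to partial client participation in federated learning. UAI, 2022.
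5. S. Wang, M. Ji. A lightweight method for tackling unknown participation statistics in federated averaging. ICLR, 2024.
6. M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, L. Su. Efficient federated learning against heterogeneous and non-stationary client unavailability. NeurIPS, 2024.
7. M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, L. Su. Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning. arXiv:2609.04763.
8. A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. NeurIPS, 2023.
9. A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. arXiv:2408.04929.
10. A. Maranjyan, P. Richtárik. Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity. arXiv:2509.22860.
11. X. Nie, X. Tian, J. Taylor, J. Zou. Why adaptively collected data have negative bias and how to correct for it. AISTATS, 2018.
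12. J. Shin, A. Ramdas, A. Rinaldo. On the bias, risk, and consistency of sample means in multi-armed bandits. SIAM J. Math. Data Sci., 2021.
13. T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.
14. L. Lin, M. Ying, S. Ghosh, K. Khamaru, C.-H. Zhang. Statistical limits of adaptive linear models: Low-dimensional estimation and inference. NeurIPS, 2023.
15. J. Robins, Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Stat. Med., 1997.
16. The price of local stopping in distributed mean estimation. arXiv:2612.08471.
17. Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. Bernoulli, 2002.
18. O. Collier, L. Comminges, A. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. Ann. Statist., 2017.
19. G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke, J. Ullman. A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334.
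20. A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
21. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
22. A. Juditsky, A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813.
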